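# On the dimensions in which an isolation tree resembles a random binary search tree

Claude

*Autonomous unpublished manuscript*

## Abstract

The anomaly score of an isolation forest is normalized on the premise that an isolation tree resembles a random binary search tree. We ask whether the two can be told apart once the split components and split values are erased, and we settle the question for every positive $C^2$ density $f$ on a $d$-dimensional box. If $f$ is not uniform, a test with vanishing errors exists if and only if $d\ge2$. If the distinction between left and right children is also erased, the threshold moves to $d\ge3$, except when $f^{-2}$ is affine in each variable. In that case the threshold is $d\ge5$ for dependent coordinates, while for independent coordinates the two laws coincide exactly in every dimension. Below each threshold, the random binary search tree is contiguous to the isolation tree. In the plane, the converse contiguity holds near the uniform density and fails for some smooth densities.

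**Keywords:** Isolation forest, Binary search tree, Yule tree, Contiguity, Critical dimension.

## 1 Introduction

The isolation forest of Liu et al. (2008, 2012) partitions a sample by random axis-parallel cuts and flags the observations that are isolated after few cuts. Path lengths are divided by $c(n)=2\mathcal H_n-2$, where $\mathcal H_n$ is the $n$th harmonic number. This is the mean height of a leaf in a random binary search tree with $n$ leaves, and its use rests on an analogy between the two kinds of tree.

Pelletier (2024) examined this analogy. He represented the one-dimensional isolation tree as a weighted treap, which is exactly a random binary search tree for equally spaced data, and he pointed out that the laws differ in general. He also proved that the average height at an interior point is asymptotic to $2\log n$, whatever the regular density. Exact one-dimensional formulas appear as well in Morales et al. (2022) and Zheng et al. (2026). The most precise expansion known to us is that of Jain et al. (2026), who obtain the mean height at a point up to $o(1)$ in dimension one. Corsini et al. (2024) establish a related first-order universality for the height of binary search trees built from non-uniform permutations.

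These asymptotic results concern particular statistics of the tree. We ask about all statistics at once: *given one large tree and nothing else, can one decide whether it is an isolation tree or a random binary search tree?* We have not found this question in the literature. For $k$-d trees, which cut through data points, the answer is always negative, because their law does not depend on the data (see Devroye & King, 2011).

For isolation trees the answer depends on the dimension. For a positive $C^2$ density $f$ on a box, Theorems 3 and 4 give the following classification.

| Observation | Density | A consistent test exists |
|---|---|---|
| Ordered tree | not uniform | if and only if $d\ge2$ |
| Ordered tree | uniform | never (equal laws) |
| Unordered tree | $f^{-2}$ not multi-affine | if and only if $d\ge3$ |
| Unordered tree | $f^{-2}$ multi-affine, $f$ not a product | if and only if $d\ge5$ |
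| Unordered tree | $f^{-2}$ multi-affine, $f$ a product | never (equal laws) |

Here *multi-affine* means affine in each variable separately. The tests are explicit (Proposition 5). In the plane there is a second transition, governed by how far $f$ is from uniform (Theorem 6).

Several tools are borrowed. Generating a tree by splitting an interval around a sample is classical (Aldous, 1996; Devroye, 1998). Our test is a weighted sum over one generation, in the spirit of Kesten and Stigum (1966) and Evans et al. (2000), and we analyze it with additive martingales (Biggins, 1977). Impossibility is proved through the second moment of a likelihood ratio, as is customary in detection problems (see Arias-Castro et al., 2008).

Section 2 fixes notation and Section 3 describes a single split. The main results are stated in Section 4 and discussed in Section 5. Section 6 contains the proofs, and an Appendix collects three technical lemmas.

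## 2 Isolation trees and binary search trees

Nodes are finite words over $\{0,1\}$. A node $v$ has height $|v|$ and children $v0$ and $v1$. We write $N_v$ for the number of leaves in the subtree rooted at $v$, and $\hat V_v=N_{v0}/N_v$ when $v$ is internal.

Throughout, $f$ is a positive density of class $C^2$ on $[0,1]^d$. Other boxes reduce to this one by rescaling the coordinates. We set
$$\kappa=\max_{1\le j\le d}\ \max\left\{\|\partial_jf/f\|_\infty^2,\ \|\partial_j^2f/f\|_\infty\right\}.$$

An *isolation tree* is grown from $n$ independent points with density $f$. At a node holding at least two points, a component is drawn uniformly from $\{1,\dots,d\}$, and a split value is drawn uniformly from the range of those points in that component. Points below the split value go to the left child and the others go to the right. We keep only the resulting ordered binary tree, whose law we denote by $P_n$.

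The law $Q_n$ of the *random binary search tree* with $n$ leaves is defined recursively. The number $K$ of leaves to the left of the root is uniform on $\{1,\dots,n-1\}$, and given $K$ the two subtrees are independent with laws $Q_K$ and $Q_{n-K}$.

The *shape* of a tree is what remains when left and right are not distinguished. It determines the multiset of path lengths of the sample, and under $Q_n$ it follows the Yule law. Let $\bar P_n$ be the law of the isolation tree after the two subtrees at each node are exchanged independently with probability $1/2$. This operation retains exactly the shape and leaves $Q_n$ invariant. Comparing shapes is therefore the same as comparing $\bar P_n$ with $Q_n$.

We write $Q_n\lhd P_n$, and call $Q_n$ *contiguous* to $P_n$, if $P_n(E_n)\to0$ implies $Q_n(E_n)\to0$. The sequences are *separated* if there are events with $Q_n(E_n)\to0$ and $P_n(E_n)\to1$. Contiguity in either direction excludes separation.

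## 3 Isolation tree: the law of one split

Let $B$ be a box with sides $L_1,\dots,L_d$, and fix a component $j$. Let $p$ be the density of the $j$th coordinate under $f$ conditioned on $B$, rescaled to $[0,1]$. A cut at relative position $u$ leaves the fraction $w=\int_0^up$ of the mass of $B$ on its left. When $u$ is uniform, $w$ has density
$$g(w)=g_{B,j}(w)=1/p(u).$$
We call $g$ the *profile* and put $\bar g(w)=(g(w)+g(1-w))/2$. With $t=\sqrt\kappa L_j$ we have $|p'|\le tp$ and $|p''|\le t^2p$. Since $p$ takes the value 1,
$$e^{-t}\le p\le e^t\quad\text{and}\quad e^{-t}\le g\le e^t. \tag{1}$$

Suppose that $B$ holds $N\ge2$ independent points drawn from $f$ conditioned on $B$. We split them as follows.

1. Draw a component $J$ uniformly.
2. Cut side $J$ of the current box at a uniform position.
3. If all the points lie on one side, replace the box by that side and return to step 2 with the same $J$.

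Let $B^*\subset B$ be the box in which the successful cut is made, and let $B_0,B_1$ be its two parts. Let $W$ be the fraction of the mass of $B^*$ in $B_0$, and let $K$ be the number of points in $B_0$. Define
$$\pi_N(dw,i)=\frac{N+1}{N-1}\binom Ni w^i(1-w)^{N-i}\,dw,\qquad 1\le i\le N-1 .$$
This is a probability measure whose second marginal is uniform.

**Lemma 1.** *Applied recursively, this procedure generates an isolation tree. Given the components, cuts and counts drawn so far, the points in $B_0$ and $B_1$ are independent samples from $f$ conditioned on these boxes. Given $(J,B^*)$, the pair $(W,K)$ has a density proportional to $g_{B^*,J}(w)$ with respect to $\pi_N$.*

To generate $\bar P_n$, we toss a fair coin after each split and, on heads, replace $(B_0,B_1,W,K)$ by $(B_1,B_0,1-W,N-K)$. As $\pi_N$ is symmetric, averaging over the coin replaces $g$ by $\bar g$ in Lemma 1. By (1), the density of $(W,K)$ lies between $e^{-2t}$ and $e^{2t}$, whether or not we condition on the coin.

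The departure of $g$ from 1 is governed by $g'$, and that of $\bar g$ by $g''$. Set
$$s_j=\frac{\partial_jf}{f},\qquad q_j=3s_j^2-\frac{\partial_j^2f}{f}=\frac{f^2}{2}\,\partial_j^2(f^{-2}).$$
Write $\langle\cdot\rangle$ and $\operatorname{Var}$ for the $f$-weighted mean and variance over the section of $B$ at position $u$. Then $p'/p=L_j\langle s_j\rangle$ and $p''/p=L_j^2\langle 3s_j^2-q_j\rangle$. Since $dw=p\,du$,
$$g'(w)=-\frac{L_j\langle s_j\rangle}{p^2},\qquad g''(w)=\frac{3p'^2-pp''}{p^5}=\frac{L_j^2}{p^3}\Big(\langle q_j\rangle-3\operatorname{Var}s_j\Big). \tag{2}$$

The two terms of $g''$ lead us to define the *order* of $f$ by
$$\ell(f)=\begin{cases}1&\text{if $f^{-2}$ is not multi-affine,}\\ 2&\text{if $f^{-2}$ is multi-affine and $f$ is not a product density,}\\ \infty&\text{if $f^{-2}$ is multi-affine and $f$ is a product density.}\end{cases}$$
Examples of the three orders are the densities proportional to $e^{x_1}$, to $(1+x_1x_2)^{-1/2}$, and to $\prod_j(a_j+b_jx_j)^{-1/2}$.

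**Proposition 2.** *If $f$ is uniform, then $P_n=Q_n$ for all $n$. If $\ell(f)=\infty$, then $\bar P_n=Q_n$ for all $n$.*

The first statement is the fact behind the usual reading of $c(n)$ as the mean path length for uniform data (see Cortes, 2021).

## 4 Asymptotic analysis

### 4.1 The critical dimensions

**Theorem 3.** *Suppose that $f$ is not uniform. If $d=1$, then $P_n$ and $Q_n$ are mutually contiguous. If $d\ge2$, they are separated.*

**Theorem 4.** *Suppose that $\ell(f)<\infty$. If $d\le2\ell(f)$, then $Q_n\lhd\bar P_n$. If $d>2\ell(f)$, then $\bar P_n$ and $Q_n$ are separated.*

We treat the two theorems together, setting $(r,\ell)=(1,1)$ in Theorem 3 and $(r,\ell)=(2,\ell(f))$ in Theorem 4. Define
$$\alpha(w)=1-\frac\ell d\,(1-w^r),\qquad \rho=2\int_0^1\alpha(w)^2\,dw. \tag{3}$$

The idea behind (3) is the following. By (2), the bias of a split is of the order of $L_A^r$, where $L_A=\prod_{j\in A}L_j$ is a product of $\ell$ sides. The observer does not know which component was cut, and on average over that choice a child of relative size $w$ retains about the fraction $\alpha(w)$ of $L_A^r$. The squares of these predicted biases add up to about $\rho^k$ over generation $k$.

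The number $\rho$ increases with $d$ and crosses 1 as follows.

| $(r,\ell)$ | Last value below 1 | First value above 1 |
|---|---|---|
| $(1,1)$ | $2/3$ at $d=1$ | $7/6$ at $d=2$ |
| $(2,1)$ | $14/15$ at $d=2$ | $166/135$ at $d=3$ |
| $(2,2)$ | $14/15$ at $d=4$ | $138/125$ at $d=5$ |

### 4.2 An explicit test

Let $\psi_1(w)=2w-1$ and $\psi_2(w)=6w^2-6w+1$. Choose integers $k=k_n\to\infty$ with $k=o(\log n)$, and set
$$\hat S(v)=\sum_{z\in\{0,1\}^k}\psi_r(\hat V_{vz})\prod_{i=1}^k\alpha\!\left(\frac{N_{vz_1\cdots z_i}}{N_{vz_1\cdots z_{i-1}}}\right).$$
Let $E_n$ be the event that all words of length at most $2k$ are internal nodes and that $\max_{|v|\le\sqrt k}|\hat S(v)|>\rho^{3k/4}$. When $r=2$, this event depends only on the shape.

**Proposition 5.** *In the setting of Theorem 3 or Theorem 4, if $\rho>1$, then $Q_n(E_n)\to0$ and $P_n(E_n)\to1$.*

The test depends on $f$ only through $\ell$. It uses only the node sizes in the first $o(\log n)$ generations, so it is unaffected by the usual height limit of $\log_2n$.

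### 4.3 The planar case

In the plane, Theorem 4 gives contiguity in one direction for every density. The other direction depends on the density.

**Theorem 6.** *Let $d=2$.*

*(i) There is an absolute constant $\kappa_0>0$ such that, if $\kappa\le\kappa_0$, then $\chi^2(\bar P_n\,\|\,Q_n)\le2000\,\kappa^2$ for all $n$, and $\bar P_n$ and $Q_n$ are mutually contiguous.*

*(ii) If $f(x)\propto e^{\lambda x_1}$ with $\lambda\ge50$, then $\bar P_n$ is not contiguous to $Q_n$, although the two are not separated.*

Contiguity transfers known results to isolation trees. Under $Q_n$, the height of the tree has mean $a\log n-b\log\log n+O(1)$ and bounded variance, with $a=4.311\ldots$ and $b=1.953\ldots$ (Reed, 2003). The total path length has mean $nc(n)$ and variance $O(n^2)$ (Knuth, 1998). Both statistics are functions of the shape, and contiguity preserves tightness, which gives the following.

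**Corollary 7.** *Suppose that $d=1$, or that $d=2$ and $\kappa\le\kappa_0$, or that $\ell(f)=\infty$. Then the height of the isolation tree is $a\log n-b\log\log n+O_{\mathbb P}(1)$, and the average path length of the sample is $c(n)+O_{\mathbb P}(1)$.*

## 5 Discussion

**Noise components and masking.** The dimension $d$ counts all components, including those that carry no information. For a sample with density proportional to $e^x$ on $[0,1]$, the shape of the tree does not consistently reveal the non-uniformity. This remains so if one independent uniform component is appended, and ceases to be so if two are appended. Cuts along the noise components copy an interval of the informative one into many nodes, and each copy provides a fresh observation of its bias.

Likewise, a smooth localized cluster on a uniform background has order 1. However faint it is, its presence can be detected from the shape of one tree when $d\ge3$. However pronounced it is, it cannot be consistently detected in this way when $d\le2$.

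**Scope.** The separation results are asymptotic, and we make no claim about power at customary subsample sizes. We have not located the boundary between the two regimes of Theorem 6. Supports other than boxes, and the joint law of several trees grown from the same sample, are also left open.

## 6 Proofs

The letters $c$ and $C$ denote positive constants that depend only on $f$ and $d$. We write $\tilde g=g$ when $r=1$ and $\tilde g=\bar g$ when $r=2$.

### 6.1 One split

#### 6.1.1 Proofs of Lemma 1 and Proposition 2

Given the points, each attempted cut is uniform on an interval containing their range, and it succeeds exactly when it falls in that range. Some attempt therefore succeeds almost surely, and the successful cut is uniform on the range.

Given the position of an attempted cut and the counts on its two sides, the points on each side are independent draws from $f$ conditioned on that side. By induction, this holds after every attempt. An attempt made in a box $B^*$ thus produces $(w,i)$ with probability $g_{B^*,J}(w)\binom Niw^i(1-w)^{N-i}dw$. Restricting to $1\le i\le N-1$ proves Lemma 1.

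If $f$ is uniform, then $g\equiv1$. If $\ell(f)=\infty$, then $q_j\equiv0$ and $s_j$ is constant on sections, so $g$ is affine by (2) and $\bar g\equiv1$. In both cases $K$ is uniform whatever the box, and Proposition 2 follows by induction on $N$, simultaneously for all boxes. ∎

#### 6.1.2 Estimates on the profiles

Let $\mu_j(B)=\int_0^1\psi_r\,g_{B,j}$ and $\mu(B)=d^{-1}\sum_j\mu_j(B)$.

**Lemma 8.** *In the setting of Theorem 3 or Theorem 4, the following hold.*

*(i) There is a constant $C_0$ such that, with $\varepsilon(B)=C_0\sum_{|A|=\ell}L_A^r$, we have $\|\tilde g_{B,j}-1\|_\infty\le\varepsilon(B)/4$ for all $B$ and $j$. With $(r,\ell)=(2,1)$ and $C_0=4\kappa e^{3\sqrt\kappa}$, this bound holds whatever the order of $f$.*

*(ii) After relabelling the components, there are an open ball $O\subset[0,1]^d$ and a sign $\sigma$ such that, for all boxes $B\subset O$,*
$$\sigma\mu(B)\ge c\,(L_1\cdots L_\ell)^r-C\,\mathbf 1_{\{\ell=1\}}\sum_{j\ge2}L_j^r .$$

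*(iii) Along any path, let $u_i$ and $w_i$ be the fractions of length and of mass retained by the successive successful cuts. Then $\sum_i|\log(w_i/u_i)|\le C$.*

*Proof.* (i) Both $g$ and $\bar g$ have integral 1, and $\bar g'(1/2)=0$. Hence $\|g-1\|_\infty\le\|g'\|_\infty$ and $\|\bar g-1\|_\infty\le\|g''\|_\infty/4$. By (1) and (2), $|g'|\le CL_j$ and $|g''|\le4\kappa e^{3\sqrt\kappa}L_j^2$. If $\ell=2$, then $q_j\equiv0$. As $s_j$ is Lipschitz, $\operatorname{Var}s_j\le C\sum_{i\ne j}L_i^2$, and (2) gives the required bound.

(ii) Integration by parts gives
$$\mu_j=\int_0^1w(1-w)g'\,dw\quad(r=1),\qquad \mu_j=\frac12\int_0^1w^2(1-w)^2g''\,dw\quad(r=2).$$
In particular $|\mu_j|\le CL_j^r$.

Suppose that $\ell=1$. After relabelling, $s_1$ (if $r=1$) or $q_1$ (if $r=2$) is nonzero at an interior point. On a small ball $O$ around that point, it stays close to this nonzero value, and $\operatorname{Var}s_1$ is as small as we wish. Then (2) gives $\sigma\mu_1\ge cL_1^r$.

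Suppose that $\ell=2$. Then $\mu_j\le0$ for all $j$, by (2). Since $f$ is not a product, we may assume that $\partial_2s_1=\partial_1\partial_2\log f$ is bounded away from zero on a ball $O$. The weight $f$ is bounded above and below, so conditioning on all coordinates but the second yields $\operatorname{Var}s_1\ge cL_2^2$. Thus $-\mu_1\ge cL_1^2L_2^2$.

(iii) For a cut across a side of length $L$,
$$|w-u|\le\|p-1\|_\infty\min(u,1-u)\le CLu(1-u).$$
By (1), $w/u$ is bounded away from zero, so $|\log(w/u)|\le CL(1-u)$. Now $L(1-u)$ is the length removed by the cut, and the total length removed along a path is at most $d$. ∎

### 6.2 Contiguity

In this section $\rho<1$, so that $\rho\le14/15$. Let $P_{B,N}$ be the law of the tree generated from $N$ points in $B$, with the coin tosses when $r=2$. Put $\eta=10^{-3}$, and call $B$ *small* if $\varepsilon(B)\le\eta$ and $\sqrt\kappa\max_jL_j\le\eta$. Sub-boxes of a small box are small.

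#### 6.2.1 A second moment bound

The boxes of the children are hidden from the observer. To obtain a recursion that closes, we compare two possibly different boxes. Define
$$R_N(B,B')=\sum_T\frac{P_{B,N}(T)\,P_{B',N}(T)}{Q_N(T)},$$
so that $R_N(B,B)=1+\chi^2(P_{B,N}\|Q_N)$.

**Lemma 9.** *If $B$ and $B'$ are small, then $R_N(B,B')\le1+30\,\varepsilon(B)\varepsilon(B')$ for all $N\ge1$.*

*Proof.* We use induction on $N$, starting from $R_1=1$. Write $\varepsilon=\varepsilon(B)$ and $\varepsilon'=\varepsilon(B')$. Split $B$ and $B'$ independently, marking the outcome of the second split with primes. Decomposing $T$ at its root gives
$$R_N(B,B')=(N-1)\,\mathbb E\left[\mathbf 1_{\{K=K'\}}R_K(B_0,B_0')\,R_{N-K}(B_1,B_1')\right]. \tag{4}$$
By induction, the product of the two factors $R$ is at most $1+30(1+30\eta^2)Y$, where
$$Y=\varepsilon(B_0)\varepsilon(B_0')+\varepsilon(B_1)\varepsilon(B_1').$$

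Let $\delta_i=(N-1)\mathbb P(K=i)-1$. These numbers sum to zero. By Lemmas 1 and 8(i), $1+\delta_i$ lies between $(1-\varepsilon/4)/(1+\varepsilon/4)$ and its inverse, so $|\delta_i|\le\varepsilon$. Therefore
$$(N-1)\,\mathbb P(K=K')=1+\frac1{N-1}\sum_i\delta_i\delta_i'\le1+\varepsilon\varepsilon'. \tag{5}$$

Next, the law of $(J,W,K)$ is at most $e^{2\eta}$ times the product of the uniform law and $\pi_N$. By (1), side $J$ of $B_0$ is at most $e^\eta WL_J$, and its other sides are those of $B$. Each set $A$ of size $\ell$ contains a uniform component with probability $\ell/d$. With $\alpha_i=\mathbb E_{\pi_N}[\alpha(W)\mid K=i]$, it follows that
$$\mathbb E\left[\varepsilon(B_0)\mathbf 1_{\{K=i\}}\right]\le\frac{e^{4\eta}\,\varepsilon\,\alpha_i}{N-1}.$$
The same bound holds for $B_1$ with $\alpha_{N-i}$ in place of $\alpha_i$. Independence, Jensen's inequality and Lemma 10 of the Appendix now give
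$$(N-1)\,\mathbb E\left[\mathbf 1_{\{K=K'\}}Y\right]\le e^{8\eta}\varepsilon\varepsilon'\,\mathbb E_{\pi_N}\!\left[\alpha(W)^2+\alpha(1-W)^2\right]\le e^{8\eta}\rho\,\varepsilon\varepsilon'. \tag{6}$$
Inserting (5) and (6) in (4), we obtain
$$R_N(B,B')\le1+\left(1+28(1+30\eta^2)e^{8\eta}\right)\varepsilon\varepsilon'\le1+30\,\varepsilon\varepsilon'.\qquad∎$$

Since $1+\chi^2$ is multiplicative over product measures, any finite family of small boxes $B_v$ satisfies
$$d_{TV}\Big(\bigotimes_vP_{B_v,N_v},\ \bigotimes_vQ_{N_v}\Big)^2\le\exp\Big(30\sum_v\varepsilon(B_v)^2\Big)-1. \tag{7}$$

#### 6.2.2 Proof of the contiguity statements in Theorems 3 and 4

Write $\tilde P_n=P_{[0,1]^d,n}$, which is $P_n$ or $\bar P_n$ according to the case. Fix a multiple $h$ of $d$, and modify the splits at nodes $v$ with $|v|<h$ in two ways:

- The component is prescribed to be $J=1+(|v|\bmod d)$.
- The box $B^*$ and the coin keep their law given $J$, but $(W,K)$ is drawn independently from $\pi_N$.

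These variables determine the boxes and sizes of the children. From height $h$ on, the subtrees have the laws $P_{B_v,N_v}$. Let $P_n'$ be the law of the resulting tree. Each modified split has density at most $de^{2\sqrt\kappa}$ with respect to the original one, so
$$P_n'\le C_h\tilde P_n,\qquad C_h=\big(de^{2\sqrt\kappa}\big)^{2^h}. \tag{8}$$

We now bound the boxes at height $h$ in the modified process. By Lemma 8(iii), $L_j(v)$ is at most $C$ times the product of the mass fractions retained by the cuts in component $j$ on the path to $v$. By Lemma 10, $\mathbb E_{\pi_N}[W^m+(1-W)^m]\le2/(m+1)$ for $m\ge1$. Summing generation by generation, we get for every set $A$ of components
$$\mathbb E\sum_{|v|=h}L_A(v)^m\le C^m\left(\frac{2^d}{(m+1)^{|A|}}\right)^{h/d}. \tag{9}$$

Taking $|A|=1$ and $m=2^d$ shows that the largest side at height $h$ tends to zero in probability as $h\to\infty$. Taking $|A|=\ell$ and $m=2r$ shows the same for $\sum_{|v|=h}\varepsilon(B_v)^2$, because the ratio in (9) is then at most $2/3$, $4/5$ and $16/25$ in the three cases. Both convergences are uniform in $n$.

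If the subtrees at height $h$ are replaced by independent trees with laws $Q_{N_v}$, the whole tree has law exactly $Q_n$. Hence, by (7), $\sup_nd_{TV}(P_n',Q_n)\le\tau_h$ for some $\tau_h\to0$. Together with (8), this gives for every event $E$
$$Q_n(E)\le\tau_h+C_h\tilde P_n(E).$$
Letting $n\to\infty$ and then $h\to\infty$ proves $Q_n\lhd\tilde P_n$.

It remains to prove $P_n\lhd Q_n$ when $d=1$. In an unmodified split, (1) and Lemma 10 show that the relative position $u$ of the successful cut satisfies $\mathbb E[u(1-u)]\ge e^{-4\sqrt\kappa}/6$. Thus $\mathbb E\sum_{|v|=h}L_1(v)^2\le(1-c)^h$.

Let $P_n''$ be obtained by keeping the original splits at heights less than $h$ and attaching random binary search trees at height $h$. By (7), $\sup_nd_{TV}(P_n'',P_n)\to0$ as $h\to\infty$. By Lemma 1, each split size has conditional probability at most $e^{2\sqrt\kappa}/(N-1)$, so $P_n''\le C_hQ_n$. We conclude as before. ∎

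### 6.3 Separation: proof of Proposition 5

This also completes the proofs of Theorems 3 and 4.

**Reduction to an infinite partition.** Attach to each word $v$ an independent pair $(J_v,U_v)$, uniform on $\{1,\dots,d\}\times[0,1]$. Starting from the cube, define boxes $B_v$ by cutting side $J_v$ of $B_v$ at relative position $U_v$. Let $V_v$ be the fraction of the mass of $B_v$ that lies in $B_{v0}$.

For a word $z$, let $a(v,z)$ be the product of $\alpha(w)$ over the mass fractions $w$ on the path from $v$ to $vz$. Let $a^\circ(v,z)$ be the same product over the length fractions. Since $\rho>1$, we have $\ell/d\le1/2$, so $\alpha$ takes values in $[1/2,1]$ and $\log\alpha$ is Lipschitz. The proof of Lemma 8(iii) applies to these cuts and gives
$$C^{-1}a^\circ(v,z)\le a(v,z)\le Ca^\circ(v,z). \tag{10}$$
Set
$$S_k(v)=\sum_{|z|=k}a(v,z)\psi_r(V_{vz}),\qquad D_k(v)=\sum_{|z|=k}a(v,z)\mu(B_{vz}).$$
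By Lemma 11, with probability tending to one, all words of length at most $2k$ are internal nodes and
$$\max_{|v|\le\sqrt k}|\hat S(v)-S_k(v)|\le Ck2^kn^{-1/5}=o(1).$$

Given the boxes up to height $|v|+k$, the variables $\psi_r(V_{vz})$ with $|z|=k$ are independent and bounded by 1, with means $\mu(B_{vz})$. Hence
$$\mathbb E\,(S_k(v)-D_k(v))^2\le C\,\mathbb E\sum_{|z|=k}a^\circ(v,z)^2=C\rho^k,$$
and by Chebyshev's inequality
$$\mathbb P\Big(\max_{|v|\le\sqrt k}|S_k(v)-D_k(v)|>\tfrac12\rho^{3k/4}\Big)\le C\,2^{\sqrt k}\rho^{-k/2}\to0 .$$

These estimates also hold for the uniform density, for which $D_k\equiv0$. By Proposition 2, this proves $Q_n(E_n)\to0$. To prove $P_n(E_n)\to1$, it suffices to show that
$$\text{almost surely, some node $v$ satisfies}\quad\liminf_{k\to\infty}\rho^{-k}\sigma D_k(v)>0. \tag{11}$$

**Martingales.** For $|A|=\ell$, put
$$b_A(v,z)=a^\circ(v,z)\left(\frac{L_A(vz)}{L_A(v)}\right)^r,\qquad M_k^A(v)=\rho^{-k}\sum_{|z|=k}b_A(v,z).$$
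Passing to a child of relative length $u$ multiplies $b_A$ by $\alpha(u)u^r$ if the cut component is in $A$, and by $\alpha(u)$ otherwise. The sum of the two multipliers is at most 2 and has mean $\rho$, by (3). So $M_k^A(v)$ is a nonnegative martingale with mean 1. Since $0\le b_A\le1$,
$$\mathbb E\,(M_{k+1}^A(v)-M_k^A(v))^2\le4\rho^{-2k}\,\mathbb E\sum_{|z|=k}b_A(v,z)^2\le4\rho^{-k}.$$
The martingale is therefore bounded in $L^2$ and converges almost surely to a limit $M^A(v)$ with mean 1. The vector of these limits depends only on the pairs attached to $v$ and its descendants, and its law does not depend on $v$.

Call $v$ *admissible* if $B_v\subset O$ and, when $\ell=1$, if moreover $L_j(v)\le\theta L_1(v)$ for all $j\ge2$. For such a node, Lemma 8(ii) and (10) give
$$\liminf_k\frac{\sigma D_k(v)}{\rho^k\,(L_1(v)\cdots L_\ell(v))^r}\ge c\,M^{\{1,\dots,\ell\}}(v)-C\theta^r\,\mathbf 1_{\{\ell=1\}}\sum_{j\ge2}M^{\{j\}}(v). \tag{12}$$
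We fix $\theta>0$ so small that the right-hand side is positive with positive probability.

**Independent trials.** Choose disjoint open balls $O_1,O_2,\dots$ inside $O$. For each $i$, follow the boxes that contain the centre of $O_i$. Every component is cut infinitely often with $U\in[1/3,2/3]$, so these boxes almost surely enter $O_i$. When $\ell=2$, let $v_i$ be the first node at which this happens.

When $\ell=1$, continue from that node through left children. The vector $(\log(L_j/L_1))_{j\ge2}$ then performs a centred random walk with finite nonsingular covariance. By the central limit theorem, it visits $(-\infty,\log\theta]^{d-1}$ infinitely often with positive probability, and by the Hewitt–Savage law it does so almost surely. Let $v_i$ be the node of the first visit.

The nodes $v_i$ are admissible, and none descends from another because their boxes are disjoint. The event that $v_1,\dots,v_m$ take given values depends only on the pairs attached to their strict ancestors. The families of pairs in the subtrees at $v_1,v_2,\dots$ are therefore independent, each with the original law. So the right-hand side of (12) is almost surely positive at some $v_i$, which proves (11). ∎

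### 6.4 Proof of Theorem 6

(i) Use $(r,\ell)=(2,1)$ and $C_0=4\kappa e^{3\sqrt\kappa}$, as Lemma 8(i) permits for any $f$. The unit square has $\varepsilon=8\kappa e^{3\sqrt\kappa}$ and is small when $\kappa\le\kappa_0=10^{-6}$. Lemma 9 gives $\chi^2(\bar P_n\|Q_n)\le30\varepsilon^2\le2000\kappa^2$. By the Cauchy–Schwarz inequality, $\bar P_n(E)^2\le(1+2000\kappa^2)Q_n(E)$ for every event $E$, so $\bar P_n\lhd Q_n$. The converse follows from Theorem 4 or Proposition 2.

(ii) Non-separation follows from Theorem 4. Take $k\to\infty$ with $k=o(\log n)$. Let $G_n$ be the event that some connected set of $k$ internal nodes containing the root has at least $k/5$ nodes with $\min(\hat V_v,1-\hat V_v)\le3\cdot2^{-19}$. This event depends only on the shape.

There are at most $4^k$ such connected sets of words, each with $2^k$ subsets. For the uniform density, the $V_v$ are independent and $\mathbb P(\min(V_v,1-V_v)\le2^{-17})=2^{-16}$. By Proposition 2 and Lemma 11,
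$$Q_n(G_n)\le8^k\,2^{-16k/5}+o(1)\to0 .$$

Now let $f\propto e^{\lambda x_1}$. In the infinite partition, the set $\mathcal A=\{v:L_1(v)\ge1/2\}$ is connected and contains the root. By Lemma 12, it is infinite with positive probability. Explore it in breadth-first order. The pairs $(J_v,U_v)$ successively uncovered are independent and uniform. Hence, on the event that $\mathcal A$ is infinite, the proportion of explored nodes with $J_v=1$ and $U_v\le1/2$ tends to $1/4$ almost surely. At such a node, with $L=L_1(v)$,
$$V_v=\frac{e^{\lambda LU_v}-1}{e^{\lambda L}-1}\le e^{-\lambda L(1-U_v)}\le e^{-\lambda/4}<2^{-18}.$$
Applying Lemma 11 to the first $k$ explored nodes gives $\liminf_n\bar P_n(G_n)\ge\mathbb P(\mathcal A\text{ is infinite})>0$. ∎

## A Auxiliary results

**Lemma 10.** *If $\varphi$ is continuous and convex on $[0,1]$, then $\mathbb E_{\pi_N}[\varphi(W)+\varphi(1-W)]\le2\int_0^1\varphi$.*

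*Proof.* Under $\pi_N$, the density of $W$ is proportional to $1-w^N-(1-w)^N$, which is a nonincreasing function of $|w-1/2|$. The sum $\varphi(w)+\varphi(1-w)$ is a nondecreasing function of $|w-1/2|$. The two are therefore nonpositively correlated under the uniform law. ∎

**Lemma 11.** *Let $k=o(\log n)$. The isolation tree can be coupled with the infinite partition of Section 6.3 so that, with probability tending to one, every word $v$ with $|v|\le2k$ is an internal node and satisfies $|\hat V_v-V_v|\le n^{-1/5}$.*

*Proof.* Use $(J_v,U_v)$ as the component and first attempted cut at node $v$. The volume of $B_v$ is a product of $|v|$ independent uniform variables, so $\mathbb E[\operatorname{vol}(B_v)^{-1/2}]=2^{|v|}$. By Markov's inequality, all boxes with $|v|\le2k+1$ have volume at least $n^{-1/8}$, except with probability at most $4^{2k+2}n^{-1/16}$.

By Chebyshev's inequality, their empirical and true masses all differ by at most $n^{-1/3}$, except with probability at most $2^{2k+2}n^{-1/3}$. Both bounds tend to zero. Outside these events, each empirical mass has relative error at most $Cn^{-5/24}=o(n^{-1/5})$. For large $n$ all these boxes are then occupied, so all first attempts up to height $2k$ succeed, and the claim follows. ∎

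The last lemma is a case of the bounded minimal displacement of certain branching random walks, a phenomenon studied by Bramson (1978). We give a direct proof.

**Lemma 12.** *If $d=2$, then with positive probability infinitely many boxes of the infinite partition have $L_1\ge1/2$.*

*Proof.* The descendants of a node that are reached by cuts in component 2 alone form a critical binary Galton–Watson tree. Its leaves have the same $L_1$ as its root and are cut in component 1. Their number $Z$ has generating function $1-\sqrt{1-s}$, so $\mathbb P(Z>i)=\binom{2i}i4^{-i}\ge1/(2\sqrt i)$ for $i\ge1$.

Suppose that we have $m$ nodes with $L_1\ge x$, whose subtrees are disjoint and unexplored. With probability at least $1-\exp(-cm^{1/4})$, one of their Galton–Watson trees has at least $m^{3/2}$ leaves. The number of these leaves with $U\ge1-m^{-1/4}$ is then binomial with mean at least $m^{5/4}$. Take the left children of such leaves. For large $m$, Chebyshev's inequality shows that, with overall probability at least $1-2/m$, we obtain $2m$ nodes with $L_1\ge x(1-m^{-1/4})$ and with disjoint unexplored subtrees.

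Choose $i_0$ so large that this applies to $m=2^i$ for all $i\ge i_0$, that $\sum_{i\ge i_0}2^{1-i}<1$, and that $\prod_{i\ge i_0}(1-2^{-i/4})\ge1/2$. With positive probability, the first $i_0$ generations are all cut in component 2, which provides $2^{i_0}$ nodes with $L_1=1$. With positive conditional probability, all the subsequent doublings succeed. ∎
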